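\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{\sc Theorem}
\newtheorem{lemma}{\sc Lemma}
\newtheorem{corollary}{\sc Corollary}
\newtheorem{example}{\sc Example}
\newenvironment{pf}{\begin{IEEEproof}}{\end{IEEEproof}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\Z}{\mathbb{Z}}

\begin{document}
\title{The Price of Compatibility in Prefix Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study prefix codes for an alphabet, such as an instruction set, that evolves along a tree of versions. Each source word keeps one code word on a connected set of versions, and every version must be prefix-free. For $n$ source words, individually prescribed lengths can be realized whenever the Kraft sum of every version is at most $(1-o(1))\log\log n/\log n$, and the constant $1$ is best possible. The worst-case redundancy over the graph entropy is $\log\log n-\log\log\log n+\gamma+o(1)$ bits, where $\gamma=0.0860\ldots$ is Gallager's constant. One polynomial-time algorithm attains both bounds. Under the randomized Gap Exponential Time Hypothesis, no polynomial-time algorithm improves this excess by more than a constant, even when it is measured against the optimal code. It also follows that the worst ratio of span to load in interval coloring of chordal graphs is $\Theta(\log n/\log\log n)$.
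\end{abstract}

\section{Introduction}

Let $T$ be a finite rooted tree, whose nodes we call {\em versions}, and let $\chi$ be a finite set of source words. Every $x\in\chi$ has a {\em lifetime} $S_x$, a nonempty connected set of versions, and is {\em born} at the version of $S_x$ nearest to the root. The alphabet of version $v$ is $\chi_v=\{x: v\in S_x\}$. We call these data a {\em family}. A source is a random variable $X$ with $P(X=x)=p_x>0$ for $x\in\chi$. Logarithms are binary, and $l(y)$ is the length of a binary string $y$.

A mapping $c:\chi\to\{0,1\}^*$ is a {\em compatible code} if its restriction to every $\chi_v$ is one-to-one and prefix-free. Put $\LL_c(X)=\sum_x p_x\,l(c(x))$, and let $\LL(X)$ be the minimum over all compatible codes. For a single version, Kraft's inequality \cite{Kr49} describes the possible lengths, Shannon's theorem \cite{Sh48} puts $\LL(X)$ within one bit of the entropy, and Huffman's algorithm \cite{Hu52} finds an optimal code.

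Lotker and Vit\'anyi \cite{LV06} gave a polynomial-time algorithm for a single version in which some words have individually prescribed lengths. Their motivating application was to leave room in a code tree for later extensions of an instruction set. That is one step in the life of an instruction set. Over its whole life the design forks, instructions are retired, and their code space is used again, while each surviving instruction must keep its encoding. We ask what remains of the three classical results in this setting. The whole family is known in advance, so any loss is caused by compatibility alone.

The lengths $l_x$ of a compatible code satisfy
\begin{equation}\label{eq.kraft}
\sum_{x\in\chi_v}2^{-l_x}\le 1\quad\text{for every version }v.
\end{equation}
We call the left-hand sides the {\em Kraft sums}. The {\em entropy} $H(X,T)$ is the minimum of $\sum_x p_xl_x$ over all real $l_x$ satisfying \eqref{eq.kraft}. For one version it is Shannon's entropy. Write
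\[
\lambda(n)=\frac{\log n}{\log\log n},\qquad \gamma=\log\frac{2\log e}{e}=0.0860\ldots
\]
For families with at most $n$ words we prove the following.
\begin{itemize}
\item Prescribed integer lengths can always be realized if the Kraft sums are at most $(1-o(1))/\lambda(n)$. Some lengths with Kraft sums at most $(1+o(1))/\lambda(n)$ cannot be realized (Corollary~\ref{cor.upper} and Theorem~\ref{thm.lower}).
\item By the same two results, the worst-case redundancy is
\begin{equation}\label{eq.main}
\sup\,\bigl(\LL(X)-H(X,T)\bigr)=\log\lambda(n)+\gamma+o(1).
\end{equation}
\item The codes can be constructed in polynomial time. Under the randomized Gap Exponential Time Hypothesis (Gap-ETH), no polynomial-time algorithm always comes within $\log\lambda(n)-\omega(1)$ bits of $\LL(X)$ (Theorem~\ref{thm.hard}).
\end{itemize}
The first two statements are unconditional. They also hold if $n$ bounds the number of versions in place of the number of words.

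{\bf Related Work:}
Join two words if their lifetimes meet. The graphs obtained in this way are exactly the chordal graphs \cite{Ga74}. Compatible codes are therefore the zero-error codes with decoder side information of Alon and Orlitsky \cite{AO96}, for a chordal confusability graph. Since chordal graphs are perfect, $H(X,T)$ is K\"orner's graph entropy \cite{CKLMS90}. For general graphs, optimal code design is NP-hard \cite{KTRR03}. A perfect graph with the uniform distribution and entropy $H$ has a coloring of entropy at most $H+\log(H+1)+O(1)$ \cite{CFJJM10}, and coding the colors gives redundancy at most $\log\log n+O(1)$. Lower bounds for colorings do not carry over to codes, because a code may give nonadjacent words comparable code words of different lengths.

Prescribing all lengths is a form of storage allocation, also called interval coloring. If $T$ is a path, a constant times the load always suffices \cite{Ki91,BKKRT04}. For chordal graphs, Pemmaraju, Penumatcha and Raman \cite{PPR05} give $O(\log n)$-approximations and note that no constant factor is known. We know of no better published upper bound. Corollary~\ref{cor.dsa} improves it to $O(\lambda(n))$.

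Several ideas below are borrowed. Small items with similar lifetimes are boxed together in \cite{BKKRT04}. Sparse survivors among small items obstruct later, larger items in Robson's lower bound for on-line allocation \cite{Ro71}; see \cite{BCFKKW26} for randomized allocators. Here the allocator knows all possible futures, may choose the sizes, and is charged only on average. The constant $\gamma$ comes from Gallager's bound for Huffman codes \cite{Ga78}. The hardness proof adapts Manurangsi's counting of partial assignments \cite{Ma17}, the subsampling of \cite{CCK17}, and the use of zero knowledge for covering problems by Feige and Kilian \cite{FK98}, with additive sharing as in \cite{ISW03}.

\section{Noiseless Coding under Compatibility Restrictions}

By \eqref{eq.kraft}, $H(X,T)\le\LL(X)$. We begin with two classical cases in which \eqref{eq.kraft} is also sufficient. The first is the on-line form of Kraft's theorem \cite{Ch75}, which we phrase with the free stubs of \cite{LV06}.

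\begin{lemma}\label{lem.grow}
Suppose that no word is retired, that is, $\chi_v\subseteq\chi_u$ whenever $u$ is a child of $v$. Then all integer lengths satisfying \eqref{eq.kraft} are realized by a compatible code, and $\LL(X)\le H(X,T)+1$.
\end{lemma}
\begin{pf}
Work down from the root. Represent the unused part of the code tree by free stubs at distinct levels, and let each child inherit the stubs of its parent. When a word of length $l$ is born, the stubs have total Kraft weight at least $2^{-l}$, so some stub has level at most $l$. Take the deepest such stub, at level $h$, and append $l-h$ zeros to get the code word. This leaves new stubs at the levels $h+1,\dots,l$, which were vacant. For the last claim, round the optimal real lengths up.
\end{pf}

The second case is that of equal lengths. It amounts to the usual coloring of chordal graphs.

\begin{lemma}\label{lem.color}
Given connected sets in a rooted tree, with every node in at most $d$ of them, we can color the sets in polynomial time with at most $d$ colors so that intersecting sets get different colors.
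\end{lemma}
\begin{pf}
Color greedily, in order of the depth of the top nodes. Every earlier set that meets the current set contains the top node of the current set.
\end{pf}

\begin{example}\rm
Let the root have words $x_1,x_2,x_3$, each of length $2$. One child keeps $x_1,x_2$ and introduces a word of length $1$. Another keeps $x_1,x_3$ and also introduces a word of length $1$. Then \eqref{eq.kraft} holds. But the first child forces $c(x_1)$ and $c(x_2)$ to be siblings, and the second forces the same for $c(x_1)$ and $c(x_3)$. No compatible code has these lengths.\hfill$\Diamond$
\end{example}

\section{Code Construction under Compatibility Restrictions}

We reduce the general case to Lemma~\ref{lem.color} by collecting words into bundles of equal Kraft weight. This works if there are few different lifetimes, so we first replace $T$ by small trees. Throughout this section the words have positive rational weights $w_x$ with
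\begin{equation}\label{eq.weights}
\sum_{x\in\chi_v}w_x\le 1/K\quad\text{for every version }v.
\end{equation}
The desired length of $x$ is $\log 1/w_x$. The value of $K$ is fixed in Section~\ref{sec.alg}.

\subsection{Layers}

\begin{lemma}\label{lem.layers}
Let $T$ have $m$ versions, and let $B\ge2$ and $r\ge1$ be integers. In polynomial time we can partition the words into at most $1+\log m/\log B$ layers, and every layer into parts, with the following properties.
\begin{enumerate}
\item Words in different parts of one layer have disjoint lifetimes.
\item Every part has a tree with at most $6Br$ nodes, and every word $x$ of the part has a connected set $S'_x$ in this tree. If $S_x$ meets $S_y$, for $x,y$ in the part, then $S'_x$ meets $S'_y$.
\item For every node of such a tree, the words $x$ with the node in $S'_x$ weigh at most $(1+1/r)/K$ in total.
\end{enumerate}
\end{lemma}
\begin{pf}
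We recursively process connected pieces $P$ of $T$, starting with $T$ itself. Repeatedly mark a deepest node whose remaining subtree in $P$ has more than $|P|/B$ nodes, and set that subtree aside. Fewer than $B$ nodes get marked. Add the root of $P$, and close the marked set under lowest common ancestors. The resulting set $Z$ has at most $2B$ nodes, and every component of $P-Z$ has at most $|P|/B$ nodes.

The part belonging to $P$ consists of the words whose lifetimes lie in $P$ and meet $Z$. Every other lifetime in $P$ lies in a component of $P-Z$. These components are the pieces of the next layer. This gives the bound on the number of layers, and property 1.

Let $P'$ be the union of the paths from the nodes of $Z$ to the root of $P$. Every word of the part is born in $P'$. Two intersecting lifetimes share the birthplace of one of them. So the connected sets $S_x\cap P'$ preserve all intersections within the part.

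The set $P'-Z$ consists of at most $2B$ unbranched paths. Consider one, running from just below $z\in Z$ to just above $z'\in Z$. A word of the part that meets this path lives at $z$ or at $z'$. The words living at $z$ occupy initial segments of the path, and the others occupy final segments. Let $f(v)$ be the weight of the words of the first kind that live at $v$. Then $f$ is nonincreasing along the path. Cut the path into at most $r+1$ segments on which $\lfloor Krf(v)\rfloor$ is constant. A word that meets a segment but does not live at its bottom node is of the first kind, and such words weigh at most $1/(Kr)$ in total. Hence the words meeting a segment weigh at most $(1+1/r)/K$.

Contract every segment to a node, and let $S'_x$ be the image of $S_x\cap P'$. The new tree has at most $2B(r+2)\le 6Br$ nodes.
\end{pf}

\subsection{Rounding}

Rounding all lengths up could cost a whole bit. For words of small weight we can do better.

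\begin{lemma}\label{lem.round}
Let $t$ be an integer and $W$ a set of words with $w_x\le2^{-t}$. In polynomial time we can choose $l_x\in\{\lfloor\log 1/w_x\rfloor,\lceil\log 1/w_x\rceil\}$ so that
\[
\sum_{x\in W}2^{-l_x}\le 2^{-t}+\sum_{x\in W}w_x,\qquad
\sum_{x\in W}p_xl_x\le\sum_{x\in W}p_x(\log 1/w_x+\gamma).
\]
\end{lemma}
\begin{pf}
Leave integer lengths unchanged. If $\log 1/w_x$ has fractional part $f>0$, round it down with probability $\theta_x=2^{1-f}-1$, and up otherwise. Then $\E\, 2^{-l_x}=w_x$, and
\[
\E\, l_x-\log 1/w_x=2-2^{1-f}-f\le\gamma,
\]
the maximum being attained at $2^{1-f}=\log e$. Now minimize $\sum p_x\E\, l_x$ over all $\theta_x\in[0,1]$, subject to $\sum\E\, 2^{-l_x}\le\sum w_x$. This is a fractional knapsack problem, and its greedy optimum has at most one fractional $\theta_x$. Raise that one to $1$. The cost does not increase, and the Kraft weight increases by at most $2^{-t}$.
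\end{pf}

\subsection{Polynomial Solution}\label{sec.alg}

Suppose the family has at most $n$ words or at most $n$ versions. A nonroot version at which no word is born can be contracted into its parent, whose alphabet contains its own. So we may assume $m\le n+1$. For large $n$ put
\[
r=\lceil\log\log n\rceil,\qquad B=\lceil(\log n)/r^3\rceil,\qquad D=6Br,
\]
\[
K=\left\lceil\Bigl(1+\frac2r\Bigr)\Bigl(1+\frac{\log(n+1)}{\log B}\Bigr)\right\rceil+4D,
\qquad t=\lceil\log (Kr)\rceil+D+1.
\]
Since $\log B\sim\log\log n$ and $D=o(\lambda(n))$, we have $K=(1+o(1))\lambda(n)$. The algorithm reserves a list of {\em slots}, each with a length. In the end the slots become the code words of one ordinary prefix code.

\subsection*{Algorithm A}
\noindent{\bf Input:} A family, rational probabilities $p_x$, and weights satisfying \eqref{eq.weights}. Call $x$ {\em short} if $w_x>2^{-t}$, and {\em long} otherwise.

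\noindent{\bf Step 1:} Give every short word the length $l_x=\lfloor\log1/w_x\rfloor$. For each length $l$ that occurs, color the lifetimes of the short words of that length by Lemma~\ref{lem.color}. Reserve a slot of length $l$ for every color.

\noindent{\bf Step 2:} Apply Lemma~\ref{lem.layers} to the long words. The words of one part with the same set $S'_x$ form a {\em type}. Choose the lengths $l_x$ by applying Lemma~\ref{lem.round} to each type.

\noindent{\bf Step 3:} List each type by increasing length, and cut the list greedily into {\em bundles} of Kraft weight at most $2^{-t}$.

\noindent{\bf Step 4:} Color the bundles of each part by Lemma~\ref{lem.color}, using their sets $S'_x$. All parts of one layer use the same palette. Reserve a slot of length $t$ for every color of every layer.

\noindent{\bf Step 5:} Construct a prefix code for the slots. Give each short word the string of its slot. Within each bundle construct a prefix code with lengths $l_x-t$, and prepend the string of the bundle's slot.

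\noindent{\bf end of Algorithm}

\begin{theorem}\label{thm.upper}
Let $n$ be large, and let the family have at most $n$ words or at most $n$ versions. Given weights satisfying \eqref{eq.weights} for the above $K=(1+o(1))\lambda(n)$, Algorithm A constructs in polynomial time a compatible code $c$ with
\[
l(c(x))\in\{\lfloor\log 1/w_x\rfloor,\lceil\log 1/w_x\rceil\}\ \text{ for all }x,\qquad
\LL_c(X)\le\sum_xp_x\log 1/w_x+\gamma .
\]
\end{theorem}
\begin{pf}
We first check that the slots satisfy Kraft's inequality. The lengths in Step 1 range from $\lfloor\log K\rfloor$ to $t-1$, so there are at most $D+\log r+3\le2D$ of them. A short word of length $l$ has $w_x>2^{-l-1}$. Hence at most $2^{l+1}/K$ colors are used for this length. The slots of Step 1 thus have total Kraft weight at most $4D/K$.

In Step 3 the Kraft weights are nonincreasing powers of two, each at most $2^{-t}$. So all bundles of a type but the last are exactly full. By Lemma~\ref{lem.round}, a type of total weight $w$ gives at most $2^tw+2$ bundles. A part has at most $2^D$ types. A node of its tree therefore lies in at most
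\[
2^t(1+1/r)/K+2^{D+1}\le 2^t(1+2/r)/K
\]
bundles. The slots of one layer have Kraft weight at most $(1+2/r)/K$. By the choice of $K$, all slots together have Kraft weight at most $1$, and Step 5 can be carried out.

Two words with intersecting lifetimes either use different slots or belong to the same bundle. In both cases neither code word is a prefix of the other. The claims on the lengths follow from Lemma~\ref{lem.round}, since short words are rounded down. Every step takes polynomial time.
\end{pf}

Integer values of $\log1/w_x$ are met exactly. The theorem thus allows equality restrictions on any subset of the words, as in \cite{LV06}, provided that \eqref{eq.weights} holds. Its two extreme cases are the following.

\begin{corollary}\label{cor.upper}
For a family as in Theorem~\ref{thm.upper}, integer lengths whose Kraft sums are all at most $1/K$ are realized by a compatible code. For every source there is a compatible code with
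$\LL_c(X)\le H(X,T)+\log\lambda(n)+\gamma+o(1)$.
For rational input, both codes can be found in polynomial time.
\end{corollary}
\begin{pf}
For the first claim take $w_x=2^{-l_x}$. For the second, $H(X,T)$ is the minimum of the convex function $\sum p_x\log1/q_x$ under the linear constraints $\sum_{x\in\chi_v}q_x\le1$. Find a feasible rational $q$ within $1/n$ of the minimum by convex programming, and take $w_x=q_x/K$. Rationality of the $p_x$ matters only for the running time.
\end{pf}

\section{Lower Bound under Compatibility Restrictions}

We now construct families in which $k$ generations of words behave as if they were all present at once, although any one version contains little more than a single generation. In this section $k$ is large and $\epsilon=(\log k)^{-3}$.

\subsection{Cascades}

A {\em cascade of order $k$} is a family on a complete $b$-ary tree, for some $b$, with more than $k$ levels. The root has level $1$. There are an integer $s\ge k$, a power of two $Q\ge s/\epsilon^2$, and an integer $n_k\ge Q^2$. Writing $n_j=n_kQ^{k-j}$ for all $j$, we require:
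\begin{itemize}
\item[(C1)] Exactly $n_j$ words are born at each version of level $j\le k$, and none at deeper versions.
\item[(C2)] If $W$ is a set of at least $s$ words born at $v$, then at most a fraction $\epsilon$ of the leaves below $v$ contain no word of $W$.
\end{itemize}
The source of a cascade picks a uniform leaf and an independent uniform $J\in\{1,\dots,k\}$. It then picks $X$ uniformly among the words born at the leaf's ancestor of level $J$.

Given a compatible code $c$, define the {\em size} of a word $x$ born at level $j$ as
\[
z(x)=kn_j2^{-l(c(x))}.
\]
All sizes lie in $\Gamma=\{kn_k2^i:i\in\Z\}$. Choose $z_-,z_+\in\Gamma$ with $1/16\le z_-<1/8$ and $3\log k\le z_+<6\log k$. Put $\hat z=0$ if $z<z_-$, and $\hat z=\min(z,z_+)$ otherwise. If all words born along a path formed one prefix code, we would have $\E\, z(X)\le1$. The next lemma comes close to this.

\begin{lemma}\label{lem.path}
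Every compatible code for a cascade of large order $k$ satisfies $\E\,\hat z(X)\le1+1/\log k$.
\end{lemma}
\begin{pf}
Discard the words of size below $z_-$. In the rest of this proof ``word'' means a word that is not discarded. Append zeros to the code words of size above $z_+$ until they have size $z_+$. The code stays compatible. Identify the code word of $x$ with the dyadic interval $I_x\subseteq[0,1)$ of the numbers whose binary expansions begin with it. If $x$ is born at level $j$, then $|I_x|=\hat z(x)/(kn_j)$. Words of a common version have disjoint intervals.

For $0\le j\le k+1$, a {\em $j$-cell} is a dyadic interval of length $z_-/(kn_{j+1})$. This length is a power of two and is less than $1$. If $x$ is born at level $j$, then $I_x$ is a union of $(j-1)$-cells. It lies in a single $j$-cell, of which it fills a fraction at most
\begin{equation}\label{eq.fill}
z_+/(z_-Q)\le\epsilon/s .
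\end{equation}

Let $x$ be born at a version $v$ of level $j$. Its {\em narrow group} consists of the words born at $v$ that lie in the same $j$-cell. Its {\em wide group} consists of those that lie in the same $(j+1)$-cell. Given a leaf below $v$, call $x$ {\em exceptional} if its wide group has fewer than $s$ words, or if one of its two groups has at least $s$ words but none that lives at the leaf. There are at most $16kn_j/Q^2$ different $(j+1)$-cells. So the first alternative applies to at most $16skn_j/Q^2\le\epsilon n_j$ words born at $v$. Given $X=x$, the leaf is uniform below $v$, so by (C2) the second alternative has probability at most $2\epsilon$. Exceptional words therefore contribute at most $3\epsilon z_+$ to $\E\,\hat z(X)$.

Now fix the leaf, and consider the words born along its path. The contribution of the nonexceptional ones to the conditional expectation is the sum of their $|I_x|$. We show that this sum is at most $1+\epsilon$. Call a word a {\em survivor} if it lives at the leaf. Let $Z_j$ be the union of the $j$-cells that contain a survivor born at a level at most $j$. Then
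\[
\emptyset=Z_0\subseteq Z_1\subseteq\dots\subseteq Z_{k+1}\subseteq[0,1).
\]
Let $x$ be born at level $j$. Lifetimes are connected, so all survivors born earlier live at the birthplace of $x$. As $I_x$ is a union of $(j-1)$-cells, it is disjoint from $Z_{j-1}$. The words of level $j$ with $I_x\subseteq Z_j$ thus have total length at most $|Z_j\setminus Z_{j-1}|$.

Suppose instead that $x$ is nonexceptional and $I_x\not\subseteq Z_j$. Its wide group contains a survivor, so its $j$-cell lies in $Z_{j+1}\setminus Z_j$. Its narrow group contains no survivor, and hence has fewer than $s$ words. By \eqref{eq.fill} this group fills at most a fraction $\epsilon$ of the cell. These words therefore have total length at most $\epsilon|Z_{j+1}\setminus Z_j|$.

Summing over $j$ gives at most $1+\epsilon$. Finally, $\epsilon+3\epsilon z_+\le1/\log k$ for large $k$.
\end{pf}

Put $\phi(z)=(z-1)\log e-\log z$ and $g=\min_{z\in\Gamma}\phi(z)$. The function $\phi$ is convex, has its minimum $0$ at $z=1$, and satisfies $\phi(\ln2)=\phi(2\ln2)=\gamma$. Hence $0\le g\le\gamma$.

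\begin{lemma}\label{lem.avg}
The source of a cascade of order $k$ satisfies $\LL(X)\ge\E\log n_J+\log k+g-O(1/\log k)$.
\end{lemma}
\begin{pf}
For every $z\in\Gamma$,
\begin{equation}\label{eq.point}
-\log z\ge g+(1-\hat z)\log e-z/k^2 .
\end{equation}
For $z_-\le z\le z_+$ this follows from the definition of $g$. For $z<z_-$ the left side exceeds $3$, which exceeds $g+\log e$. For $z>z_+$ use $\log z\le2\log k+z/k^2$ and $g+(1-z_+)\log e\le-2\log k$.

Kraft's inequality at the birthplace of $X$ gives $\E\, z(X)\le k$. Also $l(c(X))=\log(kn_J)-\log z(X)$. Take expectations in \eqref{eq.point} and apply Lemma~\ref{lem.path}.
\end{pf}

\subsection{Small Cascades}

Give each word born at level $j$ the {\em mass} $1/n_j$. The {\em load} $\Lambda$ of a cascade is the largest total mass in one version. The real lengths $\log(\Lambda n_j)$ satisfy \eqref{eq.kraft}, so
\begin{equation}\label{eq.ent}
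H(X,T)\le\E\log n_J+\log\Lambda .
\end{equation}
To match Theorem~\ref{thm.upper} we need load $1+o(1)$ with only $k^{1+o(1)}$ children per version. We achieve this by thinning each generation in two steps, so that every branching serves two generations.

\begin{lemma}\label{lem.exist}
For all large $k$ and every $\zeta>0$ there is a cascade of order $k$ with load at most $1+2\epsilon$, such that $\Gamma$ meets $[\zeta,(1+k^{-2})\zeta]$. It has at most $\nu(k)$ words and at most $\nu(k)$ versions, where $\nu(k)=k^{(1+o(1))k}$ does not depend on $\zeta$.
\end{lemma}
\begin{pf}
Let $\delta=\epsilon/2$ and $b=s=\lceil k/\delta^3\rceil$, and let $Q$ be the least power of two that is at least $s/\epsilon^2$. Choose $i$ with $Q^2\le\zeta2^i/k<2Q^2$, and put $n_k=\lceil\zeta2^i/k\rceil$. This gives the claim on $\Gamma$. Take a tree with $k+2$ levels. The numbers of words and of versions are at most $\nu(k)=2kQ^{k+1}$, and $Q=O(k\log^{15}k)$. In particular $\ln\nu(k)\le2k\ln k$.

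Choose the lifetimes at random, all choices being independent. A word born at $v$ is passed to each child of $v$ with probability $\delta$. A child that has received it passes it to each of its own children with probability $1/k$. A grandchild that has received it keeps it in its whole subtree.

Let $v$ have level $j$. By the Chernoff bound, a given child receives more than $2\delta n_j$ of the words born at $v$ with probability at most $e^{-\delta n_j/3}$. A given grandchild receives more than $2\delta n_j/k$ of them with probability at most $e^{-\delta n_j/(3k)}$. Both are $o(1/\nu(k))$, since $n_j\ge k^2/\delta^6$. So with probability $1-o(1)$ the load is at most $1+2\delta+k\cdot2\delta/k=1+2\epsilon$.

For (C2), fix a set $W$ of exactly $s$ words born at $v$. Call a child {\em poor} if it receives fewer than $\delta s/2$ of them. This has probability at most $e^{-\delta s/8}$, independently for different children. So the probability of at least $\delta s$ poor children is at most $2^se^{-\delta^2s^2/8}$.

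Condition on what the children receive. A grandchild whose parent is not poor receives no word of $W$ with probability at most $(1-1/k)^{\delta s/2}\le e^{-1/(2\delta^2)}$. These events are independent. The probability that at least $\delta s^2$ of them occur is at most $2^{s^2}e^{-s^2/(2\delta)}$.

Both failure probabilities are at most $e^{-sk/(9\delta)}$ for large $k$. If neither failure occurs, at most a fraction $2\delta=\epsilon$ of the grandchildren miss $W$. There are at most $\nu(k)^s\le e^{2sk\ln k}$ sets $W$, and $1/\delta=2\log^3k$. Thus (C2) also holds with probability $1-o(1)$.
\end{pf}

\begin{theorem}\label{thm.lower}
For all large $n$, among the families with at most $n$ words and at most $n$ versions there are
\begin{enumerate}
\item one with integer lengths whose Kraft sums are at most $(1+o(1))/\lambda(n)$, but which no compatible code realizes;
\item one with a source such that $\LL(X)\ge H(X,T)+\log\lambda(n)+\gamma-o(1)$.
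\end{enumerate}
\end{theorem}
\begin{pf}
Take the largest $k$ with $\nu(k)\le n$. Then $k\sim\lambda(n)$.

For the first claim apply Lemma~\ref{lem.exist} with $\zeta=1+2/\log k$, and let $z_0$ be the element of $\Gamma$ that it provides. Prescribe the integer length $\log(kn_j/z_0)$ for the words born at level $j$. The Kraft sums are at most $z_0\Lambda/k=(1+o(1))/k$. A compatible code with these lengths would have $\hat z(X)=z_0>1+1/\log k$, contradicting Lemma~\ref{lem.path}.

For the second claim take $\zeta=\ln2$. Then $g=\min(\phi(z_0),\phi(2z_0))=\gamma-o(1)$. Combine Lemma~\ref{lem.avg} with \eqref{eq.ent}.
\end{pf}

Together with Corollary~\ref{cor.upper}, this proves \eqref{eq.main}.

\section{Optimal Code under Compatibility Restrictions}

Many families have codes much better than the worst case. We show that, under Gap-ETH, such codes cannot in general be found efficiently.

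Randomized Gap-ETH \cite{Di16,MR17} asserts that, for some $\delta_0>0$, no randomized algorithm running in $2^{\delta_0N}$ steps distinguishes satisfiable 3-CNF formulas with $N$ variables and $O(N)$ clauses from those in which every assignment violates a fraction $\delta_0$ of the clauses. The standard gap-preserving reductions of linear size \cite{PY91,BOT02} turn this into the following statement, which is all we use. There are constants $\Delta,\alpha,\delta_1>0$ such that no randomized algorithm, given a graph $G$ with $N$ vertices and maximum degree at most $\Delta$, distinguishes in $2^{\delta_1N}$ steps with bounded error between these two cases:
\begin{itemize}
\item $G$ is {\em good}: it has a proper 3-coloring;
\item $G$ is {\em bad}: every 3-coloring has at least $\alpha N$ monochromatic edges.
\end{itemize}
We turn a bad graph into a cascade, and a good graph into a family with a short code. Throughout, $N$ is large.

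\subsection{Local Views}

In this subsection the implied constants depend only on $\Delta$ and $\alpha$. Members of a list are counted with multiplicity.

\begin{lemma}\label{lem.views}
Let $\tau>0$ be a sufficiently small rational constant, and let $\eta=\tau^3$. There are a constant $s_0=s_0(\tau)$ and a randomized algorithm, running in $2^{O(\tau\log(1/\tau)N)}$ steps, with the following properties. Given $G$, it outputs an integer $R=\Theta(N)$, a set $U$ with $|U|\le3R$, and a list $E_1,\dots,E_M$ of subsets of $U$. Here $M$ is a power of two and $2^{\eta N}\le M\le2^{O(\tau N)}$.
\begin{enumerate}
\item If $G$ is good, the list can be partitioned into at most $M2^{-\eta N}$ classes, each with a union of size at most $R$.
\item If $G$ is bad, then with probability $1-o(1)$ every $s_0$ members have a union of size greater than $(1+2\eta)R$.
\end{enumerate}
\end{lemma}
\begin{pf}
({\em Constraints}) We work over $\Z_3$. Each vertex $v$ has three variables $a_{v,1},a_{v,2},a_{v,3}$, its {\em shares}, whose sum is its color. Each edge $e=uv$, with a fixed orientation, has a variable $\sigma_e\in\{1,-1\}$ and variables $\rho_{e,i},d_{e,i}$ for $i=1,2,3$. It has the five constraints
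\[
\sum_i\rho_{e,i}=0,\qquad d_{e,i}=\sigma_e(a_{u,i}-a_{v,i})+\rho_{e,i}\quad(i=1,2,3),\qquad\sum_id_{e,i}\ne0 .
\]
Together they imply that $u$ and $v$ have different colors. So if $G$ is bad, every assignment violates at least $\alpha N$ constraints. Each variable occurs in at most $\Delta'=\Delta+3$ constraints, and each constraint has at most $54$ satisfying assignments. Let $R$ be the number of variables and $U$ the set of {\em literals}, that is, pairs of a variable and a value. We regard partial assignments as subsets of $U$.

({\em Queries}) A random {\em query} $F$ contains each variable with probability $\tau$ and each constraint with probability $\tau'=\tau^2/(216\Delta')$, independently. Its {\em scope} consists of its variables and the variables of its constraints. An {\em answer} is an assignment to the scope that satisfies the constraints in $F$.

The objects {\em attached} to a vertex are its shares, and the variables $\sigma_e,\rho_{e,i},d_{e,i}$ and the constraints of its edges $e$. Call $F$ {\em safe} if $|F|\le2\tau R$ and, at every vertex, the attached objects in $F$ are either at most two variables or a single constraint. The condition at one vertex fails with probability $O(\tau^3)$. The size condition holds with probability at least $1/4$, by Markov's inequality. All these conditions are decreasing events in a product space, so they are positively correlated \cite{Ha60}. Hence
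\begin{equation}\label{eq.safe}
P(F\text{ is safe})\ge e^{-O(\tau^3N)}/4 .
\end{equation}

({\em Simulation}) Given a proper coloring, define a {\em random solution} as follows. Choose the shares uniformly subject to their sums, the $\sigma_e$ uniformly, and the $\rho_{e,i}$ uniformly subject to sum zero. Then compute the $d_{e,i}$. We claim that for safe $F$ the restriction of a random solution to the scope can be generated without knowing the coloring.

Call $e$ {\em closed} if its last constraint is in $F$. By safety, the scope then contains neither $\sigma_e$ nor any $\rho_{e,i}$. Given all shares and the variables of all other edges, $(d_{e,1},d_{e,2},d_{e,3})$ is uniform on the $18$ triples with nonzero sum. Every other variable in the scope is a function of shares and of the $\sigma_e,\rho_{e,i}$ of edges that are not closed. Each object of $F$, other than the last constraint of an edge, involves in this way at most one share of each vertex to which it is attached, and no other shares. By safety, at most two shares of any vertex are involved. The shares involved are therefore independent and uniform. This proves the claim.

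The procedure just described makes sense for every graph. It defines a distribution $\pi_F$ on the answers to $F$, using $O(|F|)$ random binary and ternary digits. So the positive values of $\pi_F$ are at least $2^{-O(\tau N)}$. Draw $F$ conditioned on being safe, and then $E$ from $\pi_F$. For some integer $h$ with $0\le h\le O(\tau N)$, the event
\[
2^{-h-1}<\pi_F(E)\le2^{-h}
\]
has probability at least $1/N$. Let $\mu$ be the distribution of $(F,E)$ conditioned on this event. We can find $h$ and tabulate $\mu$ in the stated time by listing all safe queries. Take $M=2^{h+2\lceil\eta N\rceil}$ independent samples from $\mu$, and output their answers.

({\em Good graphs}) Each $E_i$ is contained in a random solution with probability greater than $2^{-h-1}$. By the union bound there are $\lceil2^{h+1}\ln(2M)\rceil\le M2^{-\eta N}$ solutions such that every $E_i$ is contained in one of them. A solution has exactly $R$ literals.

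({\em Bad graphs}) Fix $L\subseteq U$ with $|L|\le(1+2\eta)R$. For a variable $y$, let $w_y\le3$ be the number of its literals in $L$. For a constraint $C$, let $w_C\le54$ be the number of its satisfying assignments contained in $L$. For an unconditioned query, the expected number of answers contained in $L$ is at most
\[
\Pi=\prod_y\bigl(1+\tau(w_y-1)\bigr)\prod_C\bigl(1+\tau'(w_C-1)\bigr).
\]
Let $\theta$ be the number of variables with $w_y\ne1$. Since $\ln(1+\xi)\le\xi-\xi^2/4$ for $|\xi|\le1/2$, the first product is at most $\exp(2\tau\eta R-\tau^2\theta/4)$.

The other variables have unique values in $L$. Extend these values to a full assignment, which violates at least $\alpha N$ constraints. All but at most $\Delta'\theta$ constraints contain only variables with $w_y=1$. Such a constraint has $w_C=0$ if it is violated and $w_C=1$ otherwise. Therefore $\sum_C(w_C-1)\le54\Delta'\theta-\alpha N$. By the choice of $\tau'$ the terms in $\theta$ cancel, and
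\[
\Pi\le\exp(2\tau\eta R-\alpha\tau'N).
\]
With \eqref{eq.safe} we get, for small $\tau$,
\[
M\,\mu(E\subseteq L)\le M\,2^{-h}\cdot4Ne^{O(\tau^3N)}\,\Pi\le e^{-\alpha\tau'N/2}.
\]
So the probability that some such $L$ contains $s_0$ members is at most $2^{3R}e^{-s_0\alpha\tau'N/2}$. This is $o(1)$ for a large enough constant $s_0$.
\end{pf}

\subsection{Amplification}

Taking Cartesian powers widens the gap between $R$ and $(1+2\eta)R$.

\begin{lemma}\label{lem.amp}
Suppose that $|U|\le3R$ and that every $s_0$ members of the list have a union of size greater than $(1+2\eta)R$. Let $\beta=\eta/(6s_0)$ and $\ell\ge0$. Every sublist $Y$ with at least $2s_0\beta^{-\ell}$ members satisfies $|\bigcup_{E\in Y}E^\ell|\ge((1+\eta)R)^\ell$.
\end{lemma}
\begin{pf}
We use induction on $\ell$, the case $\ell=0$ being trivial. Call a literal {\em heavy} if it lies in at least $\beta|Y|$ members of $Y$, and {\em light} otherwise. On average a member has at most $3\beta R$ light literals. So at least half of the members, and hence some $s_0$ of them, have at most $6\beta R$ each. These $s_0$ members contain at most $\eta R$ light literals together. Thus more than $(1+\eta)R$ literals are heavy. Take each heavy literal in turn as first coordinate, and apply the induction hypothesis to the members containing it.
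\end{pf}

From now on $\tau$ is fixed. Take the least $\ell$ with $(1+\eta)^\ell\ge N^2$, put $s_1=\lceil2s_0\beta^{-\ell}\rceil$, and let $b$ be the least power of two that is at least $N^4s_1$. Then $\ell$ is logarithmic in $N$, and $s_1$ and $b$ are polynomial in $N$, with constants depending on $\tau$.

For each $y\in\Z_b$ choose $V_y\subseteq U^\ell$ by including every tuple independently with probability $1/(NR^\ell)$. This takes $2^{o(N)}$ steps. Say that $L\subseteq U$ {\em passes} $y$ if $L^\ell$ meets $V_y$. With probability $1-o(1)$ the following hold.
\begin{itemize}
\item[(P1)] Every $L$ with $|L|\le R$ passes at most $2b/N$ values of $y$.
\item[(P2)] If $G$ is bad, then for every $s_1$ members of the list there are at most $2b/N$ values of $y$ that none of them passes.
\end{itemize}
Indeed, a given $y$ is counted in (P1) with probability at most $1/N$. If the conclusion of Lemma~\ref{lem.views}(2) holds, then by Lemma~\ref{lem.amp} it is counted in (P2) with probability at most $e^{-N}\le1/N$. By Hoeffding's inequality, each single requirement fails with probability at most $e^{-2b/N^2}\le e^{-2N^2s_1}$. There are at most $2^{3R}+M^{s_1}$ requirements.

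\subsection{Reduction}

Put $s=bs_1$, let $Q$ be the least power of two that is at least $sN$, and let
\[
k=\lfloor\eta N/\log Q\rfloor-1,\qquad M_j=M/Q^{j-1},\qquad n_j=bM_j\quad(1\le j\le k).
\]
Then $k=\Theta(N/\log N)$. The $M_j$ are powers of two, and $M_k\ge Q^2M2^{-\eta N}\ge Q^2$.

Take the complete $b$-ary tree with $k+1$ levels, and index the children of each version by $\Z_b$. The words born at a version $v$ of level $j\le k$ are the triples $(v,i,a)$ with $1\le i\le M_j$ and $a\in\Z_b$. Such a word lives at $v$, and in the whole subtree of each child $y$ for which $E_i$ passes $y+a$. Define the source as for a cascade. The number $n$ of words lies between $M$ and $kbM$, and there are at most $2b^k\le2^{\eta N}\le n$ versions. Hence
\begin{equation}\label{eq.k}
k\ge c_\tau\lambda(n)
\end{equation}
for a constant $c_\tau>0$.

\begin{lemma}\label{lem.gap}
Assume (P1) and (P2). If $G$ is bad, this family is a cascade of order $k$. If $G$ is good, it has a compatible code in which every word born at level $j$ has length $\log n_j+2$.
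\end{lemma}
\begin{pf}
Let $G$ be bad. The numerical requirements and (C1) hold for large $N$. Among any $s$ words born at $v$, some $s_1$ have the same third coordinate $a$. By (P2), at most a fraction $2/N\le(\log k)^{-3}$ of the children of $v$ receive none of these. This is (C2).

Let $G$ be good. Divide $\{1,\dots,M_j\}$ according to the classes of Lemma~\ref{lem.views}(1). Cut each class into blocks of $Q^{k-j}$ indices, the last block possibly smaller. There are at most $M_k+M2^{-\eta N}\le2M_k$ blocks. For fixed $v$ and $a$, the words $(v,i,a)$ with $i$ in one block form a bundle. The lifetime of a bundle is the union of the lifetimes of its words, and is connected.

At most $2n_k$ bundles are born at any version. Fix a child $y$ of that version and a block. The union of the $E_i$ in the block has size at most $R$. By (P1), the corresponding bundle reaches the child for at most $2b/N$ values of $a$. So a version inherits at most $4n_k/N$ bundles from each proper ancestor, and lies in at most $2n_k+4kn_k/N\le4n_k$ bundles in all. Color the bundles by Lemma~\ref{lem.color}. Encode a word by the color of its bundle, in $\log(4n_k)$ bits, followed by its position in the bundle, in $\log Q^{k-j}$ bits.
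\end{pf}

\begin{theorem}\label{thm.hard}
Assume randomized Gap-ETH. For every $d$ there is a constant $C$ with the following property. No randomized algorithm running in $O(n^d)$ steps finds, for all large $n$ and every source on a family with $n$ words and at most $n$ versions, with probability at least $2/3$, a compatible code with
\[
\LL_c(X)\le\LL(X)+\log\lambda(n)-C .
\]
\end{theorem}
\begin{pf}
Choose $\tau$ so small that constructing the family, running the algorithm and checking its output take fewer than $2^{\delta_1N}$ steps. This is possible by Lemma~\ref{lem.views}, because $n\le kbM\le2^{O(\tau N)}$ for large $N$, with an implied constant independent of $\tau$. Take $C=4+\log1/c_\tau$.

If $G$ is good, then by Lemma~\ref{lem.gap} and \eqref{eq.k} the algorithm returns a compatible code of expected length at most $\E\log n_J+\log k-2$, with probability at least $2/3-o(1)$. If $G$ is bad, then by Lemmas~\ref{lem.gap} and~\ref{lem.avg} no such code exists, with probability $1-o(1)$. This distinguishes good graphs from bad ones, a contradiction.
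\end{pf}

\subsection{Storage Allocation}

An {\em interval coloring} of a graph with positive vertex weights gives each vertex a half-open interval whose length is its weight, so that adjacent vertices get disjoint intervals. Its {\em span} is the length of the shortest interval containing them all. The {\em load} of the graph is the largest weight of a clique, and is a lower bound on the span.

\begin{corollary}\label{cor.dsa}
Every weighted chordal graph with at most $n$ vertices has an interval coloring of span at most $(2+o(1))\lambda(n)$ times its load, which can be found in polynomial time. Some such graphs need span at least $(1/4-o(1))\lambda(n)$ times the load. Under randomized Gap-ETH, no polynomial-time algorithm approximates the minimum span within a factor $o(\lambda(n))$.
\end{corollary}
\begin{pf}
Represent the graph as a family, by means of a clique tree \cite{Ga74}. Scale the weights so that the load is $1/(2K)$, and round them up to powers of two. Corollary~\ref{cor.upper} gives dyadic intervals of these lengths in $[0,1)$. This proves the first claim.

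Conversely, weight the words of a cascade by their masses. Pairwise intersecting subtrees have a common node, so the load of the graph is $\Lambda$. Take a coloring of span $S$ and scale it to $[0,1)$. Every interval contains a dyadic interval of at least a quarter of its length. This gives a compatible code with lengths at most $\log(4Sn_j)$. By Lemma~\ref{lem.avg}, $S\ge(1-o(1))k/4$. The second claim now follows from Lemma~\ref{lem.exist}.

In Lemma~\ref{lem.gap}, a good graph gives span at most $4$ and a bad graph gives a cascade. By \eqref{eq.k}, an approximation within $o(\lambda(n))$ would distinguish the two, as in Theorem~\ref{thm.hard}.
\end{pf}

\end{document}
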